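# Exact Conditions for Universal Approximation Guarantees: The Continuity of Learning Tasks Derived from Tame Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform approximation by neural networks requires a continuous target. Durvasula (2022) gave two sufficient conditions on a data-generating process $L=T(X,\text{noise})$ under which every bounded learning task $x\mapsto \mathrm E[f(L)\mid X=x]$ is continuous, and asked for a constraint on $T$ that yields stronger guarantees such as Lipschitz continuity. We give necessary and sufficient conditions for tame processes, a class that includes every finite program built from arithmetic, comparisons and exponentials. All tasks are continuous for all noise densities exactly when every cube of noise values has overlapping images under sufficiently close inputs. The radius of the largest cube with disjoint images determines the optimal modulus of continuity up to a constant factor. In particular, it characterizes Hölder and Lipschitz continuity. The map $T$ may be discontinuous or everywhere degenerate, and $L$ may have atoms, singular parts or an unbounded density. We obtain approximation rates, a rank test for continuity, and a guarantee for stable matching with payoffs.

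## 1. Introduction

Universal Approximation Theorems (Cybenko, 1989; Pinkus, 1999) say that neural networks can approximate any continuous function uniformly on a compact set. To apply them to a learning task $x\mapsto \mathrm E[Y\mid X=x]$, one must first know that the task is continuous. Durvasula (2022) studied this question for targets $Y=f(L)$, where $f$ is bounded and measurable and $L=T_X(R)$ is produced from the input $X$ and independent noise $R$. His main theorem gives continuity for all $f$ under either of two conditions as $x\to x_0$:

- **Discrete regularity:** $T_x(R)=T_{x_0}(R)$ with probability tending to one.
- **Continuous regularity:** $T_x(R)\to T_{x_0}(R)$ in probability, and the variables $T_x(R)$ have uniformly bounded densities.

Many processes satisfy neither condition. Let $X$ take values in $[0,\frac12]$, let $R$ be uniform on $(-1,1)$, and consider
$$L_1=\max(X+R^3,\,0),\qquad L_2=X+\max(R^3,\,0).$$
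Each is $1$-Lipschitz in the input, and each conditional law consists of an atom and an unbounded density. Nevertheless, every task derived from $L_1$ is $\frac13$-Hölder, while the task derived from $L_2$ with $f=\mathbf 1_{\mathbb Q}$ is the nowhere continuous function $\frac12\mathbf 1_{\mathbb Q}(x)$.

We show that one deterministic quantity accounts for such differences. For noise in $\mathbb R^k$, the *separation radius* $\Delta(x,y)$ is the supremum of the radii of cubes $Q$ with $T_x(Q)\cap T_y(Q)=\emptyset$. Write $P_x^p$ for the law of $T_x(R)$ when $R$ has density $p$, and $V(p)$ for the variation of $p$. For tame $T$, our main result (Theorem 13) gives the two-sided total variation estimate
$$\frac2k\,\Delta(x,y)\ \le\ \sup_p\frac{\|P_x^p-P_y^p\|}{V(p)}\ \le\ C\,\Delta(x,y).$$
It also gives an upper bound for every density $p$, and exact criteria for all derived tasks to be continuous, Hölder or Lipschitz. For tame processes, this answers the Lipschitz part of the first question in Durvasula (2022, Section 7).

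The continuity guarantee allows the noise to depend on the input, and allows a further noise variable on which $T$ depends in an arbitrary measurable way. In this form it contains Durvasula's main theorem.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 describes the factorizations we use. Section 5 introduces our regularity condition and proves the main theorem. Section 6 gives applications.

## 2. Preliminaries

Inputs lie in a metric space $(K,d)$, and outputs lie in a measurable space $\Theta$. For a finite signed measure $\sigma$, let $\|\sigma\|=\sup_{|f|\le1}\int f\,d\sigma$ be its total variation norm. Pushforwards do not increase this norm. We identify a density with the measure it defines.

On Euclidean spaces, $|\cdot|$ is the maximum norm and $\lambda$ is Lebesgue measure. A *cube of radius $a$* is a set $r+(-a,a)^k$. We write $Q\Subset U$ if the closure of $Q$ lies in $U$.

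Fix an o-minimal structure on the real field, and call its sets and maps *definable*. The semialgebraic sets form one such structure. A larger one, $\mathbb R_{\mathrm{an,exp}}$, also contains the exponential and all analytic functions restricted to compact cubes (van den Dries and Miller, 1996).

A family of sets is *uniformly definable* if its members are among the fibers $S_c=\{r:(c,r)\in S\}$ of one definable set $S$. A family of maps is uniformly definable if their graphs are. Applying a fixed first-order formula to such a family, possibly with additional real parameters, gives another such family.

**Theorem 1** (van den Dries, 1998; van den Dries and Miller, 1996).

1. *The members of a uniformly definable family of subsets of $\mathbb R$ have a bounded number of connected components.*
2. *Definable sets are Borel. A definable set with empty interior has null closure. A definable map on an open set is $C^1$ outside a relatively closed null set.*
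3. *If $S$ is definable, some definable map selects a point from each nonempty fiber $S_c$.*
4. *A semialgebraic function of $t>0$ either vanishes for all small $t$, or is asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c\ne0$ and $\alpha\in\mathbb Q$.*

We measure the regularity of a noise density by its behavior under translation.

**Definition 2 (Translation Modulus).** For $p\in L^1(\mathbb R^k)$, let
$$\omega_p(a)=\sup_{|h|\le a}\|p(\cdot+h)-p\|_1,\qquad V(p)=\sup_{a>0}\frac{\omega_p(a)}a .$$
We say that $p$ has *bounded variation* if $V(p)<\infty$.

The function $\omega_p$ is continuous and $\omega_p(0)=0$. For a probability density, $\omega_p(\infty)=2$. The uniform density on a cube of radius $a$ satisfies $V(p)\le k/a$.

We also use two classical facts (see Bogachev, 2007). The first is the Vitali–Hahn–Saks theorem: if probability measures $\nu_j\ll\gamma$ converge on every measurable set, then $\sup_j\nu_j(S)\to0$ as $\gamma(S)\to0$. The second is that Borel images of Borel sets in standard Borel spaces are universally measurable. It has the following consequence.

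> (∗) If $F$ is a Borel map between standard Borel spaces and $\nu$ is a probability measure carried by a Borel set $B$, then $F(B)$ contains a Borel set of full $\nu\circ F^{-1}$-measure.

## 3. Related Work

Continuity of all bounded tasks is the strong Feller property of the conditional law of $L$. The factorization viewpoint, and the aim of verifying this property from $T$ alone, are taken from Durvasula (2022).

The closest general results concern convergence of image measures in total variation. Davydov (1995) treated dimension one. Aleksandrova, Bogachev and Pilipenko (1999) proved, among other results, that if $F_j\to F$ in $W^{1,s}(\mathbb R^k,\mathbb R^k)$ with $s\ge k$, then the images of Lebesgue measure on a finite-measure subset of $\{\det DF\ne0\}$ converge in variation. Feinberg et al. (2025) obtain total variation continuity for kernels given by maps that are diffeomorphisms in the noise.

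Quantitative estimates for polynomial maps appear in Bogachev, Kosov and Zelenov (2018). Kosov and Zhukova (2026a,b) give stronger, dimension-free estimates for Sobolev maps of Gaussian noise and for polynomial maps of log-concave noise.

These results are sufficient conditions and upper bounds, under nondegeneracy assumptions that force the limiting law to have a density. They do not distinguish $L_1$ from $L_2$ when applied to those maps, since both are degenerate on a set of positive measure. Our estimate is two-sided and assumes neither nondegeneracy nor continuity. Its constant does depend on the dimension and on the complexity of $T$, so it does not replace the dimension-free bounds.

Our proof draws on three existing ideas.

- Compensating for a change of input by shifting the noise is standard in stochastic analysis (Bismut, 1984). Shirikyan (2015) uses shifts with a small Lipschitz constant to bound total variation distances.
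- Volume bounds for neighborhoods of thin tame sets are developed by Wongkew (1993) and Yomdin and Comte (2004). Lemma 9 is a weighted bound of this type.
- A uniformly small definable function has a small derivative on average, as one sees by counting intervals of monotonicity. Ioffe (2007), for example, uses this argument.

Our contribution is to combine them so that no regularity of the shift has to be verified. Its existence is enough, and existence is also necessary.

## 4. A Factorization with Dependent Noise

A *factorization* consists of a reference probability space $(\Gamma,\gamma)$ and measurable maps $T_x:\Gamma\to\Theta$ for $x\in K$. A *noise model* is a family of probability measures $\nu_x\ll\gamma$, where $\nu_x$ represents the law of the noise given $X=x$. The task derived from a bounded measurable $f:\Theta\to\mathbb R$ is
$$h_f(x)=\int f\circ T_x\,d\nu_x .$$
We always use this version of $\mathrm E[f(L)\mid X=x]$. A target that is only essentially bounded, uniformly in $x$, can be truncated without changing $h_f$.

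A noise model is *admissible* if $x\mapsto\nu_x(S)$ is continuous for each measurable $S$. Constant models, which describe noise independent of $X$, are admissible.

**Definition 3 (Robust Factorization).** A factorization is *robust at $x_0$* if $h_f$ is continuous at $x_0$ for every bounded measurable $f$ and every admissible noise model.

The next lemma collects standard measure-theoretic arguments. All limits are as $x\to x_0$.

**Lemma 4.** *The following are equivalent.*

- *(a) $T$ is robust at $x_0$.*
- *(b) All tasks are continuous at $x_0$ under every constant noise model.*
- *(c) $f\circ T_x\to f\circ T_{x_0}$ in $\gamma$-probability for every bounded measurable $f$.*

*If $\Theta$ is a separable metric space with its Borel sets and $T_x\to T_{x_0}$ in $\gamma$-probability, they are also equivalent to:*

- *(d) All tasks are continuous at $x_0$ under the single model $\nu_x=\gamma$.*

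*Discrete-regular and continuous-regular factorizations with noise law $\gamma$ are robust.*

The proof is in Appendix A.

**Remark 5.** Durvasula (2022, Section 5) states, as an intermediate step, that continuous regularity implies continuity in total variation. This is false in general. Let $K=\{0\}\cup\{1/j:j\ge1\}$, let the noise be uniform on $(0,1)$, and put $T_0(r)=r$. Let $T_{1/j}$ be the quantile function of the density $1+\cos(2\pi j\theta)$ on $(0,1)$. Then $|T_{1/j}-T_0|\le 1/(2\pi j)$ and all densities are at most $2$, but the laws remain at distance $2/\pi$ from the uniform law. The statement of his main theorem is correct, by Lemma 4.

From now on the noise is a pair $(R,Z)$. The *continuous noise* $R$ lies in a nonempty open set $U\subset\mathbb R^k$. The *auxiliary noise* $Z$ lies in an arbitrary probability space $(\mathcal Z,\zeta)$, and may be discrete or infinite-dimensional. We take
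$$\Gamma=U\times\mathcal Z,\qquad \gamma=\gamma_U\otimes\zeta,$$
where $\gamma_U$ is any probability measure equivalent to Lebesgue measure on $U$. If $\mathcal Z$ is a single point, we say that there is no auxiliary noise and omit $z$.

**Definition 6 (Tame Factorization).** A family of measurable maps $T_x:U\to\Theta$ is *tame on $U$* if the coincidence sets
$$E_{x,y}=\{(r,r')\in U\times U:\ T_x(r)=T_y(r')\},\qquad x,y\in K,$$
are uniformly definable. A factorization is *locally tame* if, for $\zeta$-almost every $z$, the family $T_x(\cdot,z)$ is tame on every cube $Q\Subset U$.

For example, $T_x(r)=\Phi(c(x),r)$ is tame whenever $\Phi$ is definable, for any function $c$. This covers finite programs with branching, ReLU and sigmoid networks, and unique solutions of semialgebraic optimization problems. Local tameness requires no uniformity in $z$.

## 5. Overlap Regularity

Discrete regularity asks that a single noise value give the same output at nearby inputs. We ask only that two noise values in the same cube do so.

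**Definition 7 (Overlap-Regular Factorization).** A factorization is *overlap-regular at $x_0$* if, for every cube $Q\Subset U$,
$$\lim_{x\to x_0}\zeta^*\{z:\ T_x(Q,z)\cap T_{x_0}(Q,z)=\emptyset\}=0,$$
where $\zeta^*$ denotes outer measure.

Without auxiliary noise, this says that $T_x(Q)$ meets $T_{x_0}(Q)$ for all $x$ near $x_0$. Its quantitative form is as follows.

**Definition 8 (Separation Radius).** For maps $T_x:U\to\Theta$, a cube $Q\subset U$ *separates* $x$ and $y$ if $T_x(Q)\cap T_y(Q)=\emptyset$. We let $\Delta_U(x,y)\in[0,\infty]$ be the supremum of the radii of separating cubes, with $\sup\emptyset=0$.

We need two geometric lemmas. In both, $q\ge0$ is any smooth integrable function on $\mathbb R^k$ with $I(q):=\sum_i\|\partial_iq\|_1<\infty$. The first says that a tame set containing no large cube carries little mass, even after thickening.

**Lemma 9.** *For each uniformly definable family of subsets of $\mathbb R^k$ there is a constant $C$ such that, if a member $A$ contains no cube of radius $a>0$, then*
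$$\int_{A+[-a,a]^k}q\le Ca\,I(q).$$

The second says that a tame map which moves points only slightly nearly preserves $q$. The map need not be continuous or injective.

**Lemma 10.** *For each uniformly definable family of maps $\mathbb R^k\to\mathbb R^k$ there is a constant $C$ such that, if $a>0$ and a member $\phi$ satisfies $|\phi(r)-r|\le a$ for all $r$, then*
$$\|q\circ\phi^{-1}-q\|\le Ca\,I(q),$$
*where $q\circ\phi^{-1}$ is the pushforward measure.*

The proofs are in Appendices B and C. We now prove the central estimate. Write $P_x^p=p\circ T_x^{-1}$, and extend densities on $U$ by zero.

**Proposition 11.** *If $(T_x)$ is tame on $U$, there is a constant $C$ such that, for all $x,y\in K$ and all probability densities $p$ on $U$,*
$$\|P_x^p-P_y^p\|\le C\,\omega_p\big(\Delta_U(x,y)\big).$$
*The constant depends only on a definable family containing the coincidence sets.*

**Proof.** We may assume $\Delta_U(x,y)<\infty$. Fix $a>\Delta_U(x,y)$. Extend $T_x$ and $T_y$ to $\mathbb R^k$ by the same constant value outside $U$, and set
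$$E=E_{x,y}\cup\{(r,r):r\notin U\}.$$
Then $T_x(r)=T_y(r')$ for all $(r,r')\in E$. Since $U=\{r:(r,r)\in E_{x,x}\}$, the sets $E$ are uniformly definable. Let
$$A=\{r:\ \text{there is no } r' \text{ with } (r,r')\in E \text{ and } |r-r'|\le2a\}.$$

The set $A$ contains no cube of radius $a$. Indeed, $A\subset U$, so such a cube would lie in $U$. As $a>\Delta_U(x,y)$, it would contain points $r,r'$ with $T_x(r)=T_y(r')$. Then $|r-r'|\le2a$, so $r\notin A$, a contradiction.

By Theorem 1(3), choose for each $r\notin A$ a point $\phi(r)$ with $(r,\phi(r))\in E$ and $|\phi(r)-r|\le2a$. Put $\phi(r)=r$ on $A$. We make this choice jointly in $r$, $a$ and the parameters of $E$, so the maps $\phi$ are uniformly definable.

Outside $A$ we have $T_x=T_y\circ\phi$. Lemmas 9 and 10 therefore give
$$\|q\circ T_x^{-1}-q\circ T_y^{-1}\|\le2\int_Aq+\|q\circ\phi^{-1}-q\|\le C'a\,I(q).\tag{1}$$

Fix a smooth probability density $\eta$ supported in $[-1,1]^k$. Put $\eta_a=a^{-k}\eta(\cdot/a)$ and $q=p*\eta_a$. Then $\|p-q\|_1\le\omega_p(a)$. Since $\partial_i\eta_a$ has integral zero,
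$$\partial_iq=\int\big(p(\cdot-h)-p\big)\,\partial_i\eta_a(h)\,dh,$$
and so $I(q)\le I(\eta)\,\omega_p(a)/a$. Together with (1), this yields
$$\|P_x^p-P_y^p\|\le\big(2+C'I(\eta)\big)\,\omega_p(a).$$
Now let $a\downarrow\Delta_U(x,y)$. ∎

We next restore the auxiliary noise. We allow targets to observe it, by considering
$$\widehat T_x(r,z)=(T_x(r,z),\,z).$$
Any continuity guarantee for $\widehat T$ passes to $T$. The two coincide when there is no auxiliary noise.

We will use the following observation.

> (∗∗) If $B$ is a bounded open set and $\tau>0$, there are finitely many cubes $Q_j\Subset B$ such that every cube in $B$ of radius at least $\tau$ contains one of them.

Indeed, one can take the cells of a grid of mesh $\tau/2$ whose closures lie in $B$.

**Proposition 12.** *Let $T$ be locally tame and overlap-regular at $x_0$. Then, for every finite signed measure $\nu\ll\gamma$,*
$$\lim_{x\to x_0}\|\nu\circ\widehat T_x^{-1}-\nu\circ\widehat T_{x_0}^{-1}\|=0.$$

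**Proof.** Pushforwards are linear contractions. The indicators of sets $Q\times S$, with $Q\Subset U$ a cube and $S$ measurable, span a dense subspace of $L^1(U\times\mathcal Z,\lambda\otimes\zeta)$. It is therefore enough to fix $Q$ and show that $\int e_{f,x}\,d\zeta\to0$ uniformly over $|f|\le1$, where
$$e_{f,x}(z)=\Big|\int_Q\big[f(T_x(r,z),z)-f(T_{x_0}(r,z),z)\big]\,dr\Big|.$$
This function is measurable and at most $2\lambda(Q)$.

Let $\Delta_Q^z$ be the separation radius of the family $T_x(\cdot,z)$ on $Q$. Proposition 11, applied to the uniform density on $Q$, gives for almost every $z$ a finite $C(z)$ such that
$$e_{f,x}(z)\le C(z)\,\Delta_Q^z(x,x_0)\quad\text{for all } x \text{ and all } |f|\le1.$$
Put $C(z)=\infty$ for the remaining $z$.

Fix $\epsilon>0$. The function $C$ need not be measurable, but outer measure is continuous along increasing unions. Hence $\zeta^*\{C\le M\}>1-\epsilon$ for some $M>0$.

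By (∗∗) and overlap regularity, for every $x$ near $x_0$ there is a measurable set $B_x$ with $\zeta(B_x)<\epsilon$ outside which $\Delta^z_Q(x,x_0)\le\epsilon/M$. The measurable set $\{e_{f,x}\le\epsilon\}\cup B_x$ then contains $\{C\le M\}$. It follows that $\zeta\{e_{f,x}>\epsilon\}<2\epsilon$, and so
$$\int e_{f,x}\,d\zeta\le\epsilon+4\epsilon\lambda(Q)$$
for all $|f|\le1$. ∎

We can now prove our main result.

**Theorem 13.**

**A. Continuity.** *Let $T$ be locally tame and let $x_0\in K$. Consider the following statements.*

- *(i) $T$ is overlap-regular at $x_0$.*
- *(ii) For every probability measure $\nu\ll\gamma$, the map $x\mapsto\nu\circ\widehat T_x^{-1}$ is continuous in total variation at $x_0$.*
- *(iii) For every admissible noise model and every bounded measurable $f$, the task $x\mapsto\mathrm E[f(L,Z)\mid X=x]$ is continuous at $x_0$.*

*Then (i) ⇒ (ii) ⇒ (iii). If $\Theta$ and $\mathcal Z$ are standard Borel, all three are equivalent.*

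**B. Modulus of continuity.** *Suppose that there is no auxiliary noise, that $T$ is tame on $U$, and that $\Theta$ is standard Borel. There is a constant $C$ such that, for every noise density $p$ independent of the input, every bounded measurable $f$, and all $x,y\in K$,*
$$|h_f(x)-h_f(y)|\le C\,\|f\|_\infty\,\omega_p\big(\Delta_U(x,y)\big).\tag{2}$$
*Taking the supremum over probability densities on $U$ of bounded variation,*
$$\frac2k\,\Delta_U(x,y)\le\sup_p\frac{\|P_x^p-P_y^p\|}{V(p)}\le C\,\Delta_U(x,y).\tag{3}$$

**C. Hölder and Lipschitz continuity.** *In the setting of B, let $U$ be bounded and $\alpha>0$. Every task is $\alpha$-Hölder on $K$ for every noise density of bounded variation if and only if there is a constant $M$ with $\Delta_U(x,y)\le M\,d(x,y)^\alpha$ for all $x,y\in K$.*

**Proof.** *Part A.* Proposition 12 gives (i) ⇒ (ii). Lemma 4, applied to $\widehat T$, gives (ii) ⇒ (iii).

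Assume (iii), and that the spaces are standard Borel. Fix $Q\Subset U$, and let $\nu$ be the product of the uniform law on $Q$ with $\zeta$. By (∗), there is a Borel set $S\subset\widehat T_{x_0}(Q\times\mathcal Z)$ with $\nu(\widehat T_{x_0}\in S)=1$. Applying (iii) to $f=\mathbf 1_S$ gives $\nu(\widehat T_x\in S)\to1$. Hence the measurable sets
$$G_x=\big\{z:\ \lambda\{r\in Q:\widehat T_x(r,z)\in S\}>0\big\}$$
satisfy $\zeta(G_x)\to1$. If $z\in G_x$, then $(T_x(r,z),z)\in S$ for some $r\in Q$, and therefore $T_x(r,z)\in T_{x_0}(Q,z)$. This proves (i).

*Part B.* Proposition 11 gives (2) and the upper bound in (3). For the lower bound, suppose that a cube $Q$ of radius $a$ separates $x$ and $y$, and let $p$ be uniform on $Q$. By (∗), $P_x^p$ is carried by a Borel subset of $T_x(Q)$. This subset has $P_y^p$-measure zero. Thus
$$\|P_x^p-P_y^p\|=2,\qquad V(p)\le k/a.\tag{4}$$
Taking the supremum over separating cubes completes the proof of (3).

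*Part C.* Sufficiency follows from (2). For necessity, let $\mathcal V$ be the space of integrable functions that vanish outside $U$ and have bounded variation, with norm $\|p\|_1+V(p)$. It is complete, because $V$ is lower semicontinuous on $L^1$. Since $V(p^\pm)\le V(p)$, it is spanned by the probability densities it contains.

For $x\neq y$, consider the bounded bilinear form
$$(f,p)\longmapsto d(x,y)^{-\alpha}\int(f\circ T_x-f\circ T_y)\,p ,$$
where $p\in\mathcal V$ and $f$ ranges over the Banach space of bounded measurable functions on $\Theta$. By hypothesis, this family of forms is bounded at each pair $(f,p)$. Two applications of the uniform boundedness principle bound their norms by one constant $M'$.

For a separating cube of radius $a$, (4) now gives $2\le M'(1+k/a)\,d(x,y)^\alpha$. Since $a\le\operatorname{diam}U$, we obtain
$$a\le\tfrac12M'(k+\operatorname{diam}U)\,d(x,y)^\alpha. \qquad ∎$$

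**Comparison with discrete and continuous regularity.** Take $Z$ to be all of the noise, and let $R$ be a dummy variable that $T$ ignores. Every coincidence set is then empty or full, so $T$ is locally tame. Overlap regularity becomes exactly discrete regularity.

For a continuous-regular process, Lemma 4 shows that the conditional laws of $L$ form an admissible noise model on $\mathbb R^d$. This is the case $T_x(r)=r$ of part A.

More can be said if the original map $T$ is locally tame, takes values in $\mathbb R^d$, is continuous in probability, and has no auxiliary noise. By Lemma 4(d) and part A, continuity of all tasks for *one* positive noise density then forces total variation continuity for *every* noise density. In particular, the failure in Remark 5 cannot occur for such maps.

**Smoothness cannot replace tameness.** On $U=(0,1)$, let
$$T_x(r)=\big(r,\ e^{-1/x^2}\sin(r/x)\big),\qquad T_0(r)=(r,0).$$
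This map is $C^\infty$. It is overlap-regular at $0$, because any interval contains a zero of $\sin(r/x)$ once $x$ is small. Yet the task derived from the indicator of $\mathbb R\times\{0\}$ equals $1$ at $x=0$ and $0$ elsewhere.

## 6. Applications

We begin with the two processes from Section 1, where $U=(-1,1)$.

For $L_1$, the image of an interval of radius $a$ under $r\mapsto r^3$ has length at least $2a^3$. Such an interval cannot separate $x$ and $y$ if $2a^3>|x-y|$. The interval $(-a,a)$ does separate them when $2a^3=|x-y|$. Hence
$$\Delta_U(x,y)=\big(|x-y|/2\big)^{1/3}.$$
All tasks are therefore $\frac13$-Hölder for every noise density of bounded variation, and the exponent cannot be improved.

For $L_2$, we have $T_x((-1,0))=\{x\}$. The interval $(-1,0)$ separates any two distinct inputs, so overlap regularity fails everywhere.

**Approximation Rates.** For semialgebraic processes, continuity automatically comes with a rate.

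**Corollary 14.** *Let $K\subset\mathbb R^n$ be compact, let $U$ be bounded, and let $T:K\times U\to\mathbb R^m$ be semialgebraic and robust at every point. Then either all tasks are locally constant for every noise density, or there is a rational $\alpha>0$ and a constant $C$ such that*
$$|h_f(x)-h_f(y)|\le C\,\|f\|_\infty V(p)\,|x-y|^\alpha$$
*for all $f,p,x,y$, while for each $\beta>\alpha$ some task with noise of bounded variation is not $\beta$-Hölder.*

**Proof.** By Theorem 13A and (∗∗), $\Delta_U(x,x_0)\to0$ as $x\to x_0$, for every $x_0$. The middle term of (3) satisfies the triangle inequality, so
$$\Delta_U(x,y)\le\tfrac{kC}2\big(\Delta_U(x,x_0)+\Delta_U(x_0,y)\big).$$
Compactness of $K$ now shows that
$$\delta(t)=\sup\{\Delta_U(x,y):|x-y|\le t\}$$
tends to $0$ as $t\downarrow0$. The function $\delta$ is bounded and semialgebraic. By Theorem 1(4), it either vanishes near $0$ or is asymptotic to $ct^\alpha$ with rational $\alpha>0$. Apply parts B and C of Theorem 13. ∎

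Yarotsky (2018) showed that an $\alpha$-Hölder function on $[0,1]^n$ with constant $H$ can be uniformly approximated within $O(HN^{-2\alpha/n})$ by a ReLU network with $N$ weights. When $K=[0,1]^n$, every task in Corollary 14 can therefore be approximated with error
$$O\big(\|f\|_\infty V(p)\,N^{-2\alpha/n}\big),$$
where the implied constant is independent of $f$ and $p$.

Moreover, overlap regularity is a first-order statement about $T$, as is the bound in Theorem 13C for a given rational $\alpha$. For semialgebraic $T$ with rational coefficients, both can be decided by Tarski's procedure.

**A Rank Test.** Away from a null set of inputs, robustness can be read off from first derivatives.

**Corollary 15.** *Let $K\subset\mathbb R^n$ be open and let $T:K\times U\to\mathbb R^m$ be definable. If*
$$\operatorname{rank}D_rT=\operatorname{rank}D_{(x,r)}T\quad\text{almost everywhere},\tag{5}$$
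*then $T$ is robust outside a relatively closed null subset of $K$. If (5) fails, there is a nonempty open set of inputs at which $T$ is not robust.*

The proof is in Appendix D. The exceptional set depends only on $T$, so it is the same for all targets and all admissible noise models. Finite-valued processes satisfy (5) with rank $0$, and nondegenerate processes satisfy it with rank $m$. The test also covers intermediate ranks, and ranks that vary from region to region.

**Stable Matching with Payoffs.** Durvasula (2022) proved continuity of tasks derived from the features of an agent's partner under deferred acceptance (Gale and Shapley, 1962). We allow the target to depend on realized payoffs as well.

There are $N$ men and $N$ women. Man $1$ has features $u_1=x\in K\subset\mathbb R^n$, and the other men have features $u_2,\dots,u_N$. Woman $w$ has a taste parameter $\beta_w\in\mathbb R^l$ and gives man $j$ the score $s(\beta_w,u_j)$. She ranks men by score, breaks ties by index, and rejects those whose score is not positive. Her payoff is her partner's score, or $0$ if she remains single.

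Let $R=(\beta_1,\dots,\beta_N,u_2,\dots,u_N)$, and let $Z$ list the men's rankings. The process $L$ records the matching, the features $u_2,\dots,u_N$, and all the women's payoffs. It has no Lebesgue density, and a payoff generally moves with $x$. So in general it is neither continuous-regular nor discrete-regular.

**Theorem 16.** *Let $s:\mathbb R^l\times\mathbb R^n\to\mathbb R$ be continuous and definable. Suppose that $s(\cdot,x)$ is nowhere locally constant for every $x\in K$, and that $s(\beta,\cdot)$ is nowhere locally constant for a dense set of $\beta$. Then every task derived from $L$ is continuous on $K$, under every admissible noise model.*

**Proof.** For each $z$ the process is definable, and hence tame. Since $Z$ takes finitely many values, it suffices by Theorem 13A to verify overlap for a fixed $z$. Fix also $x_0$ and a cube $Q$.

The level sets of a continuous, nowhere locally constant function are closed and nowhere dense. We may therefore choose each $\beta_w$ in its factor of $Q$ so that $s(\beta_w,x_0)\ne0$ and $s(\beta_w,\cdot)$ is nowhere locally constant. We then choose $u_2,\dots,u_N$ successively so that each woman's $N$ scores are distinct and nonzero. On a small cube $Q'\subset Q$ around this point, and for $x$ near $x_0$, all rankings and rejections are constant. So is the matching.

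If man $1$ is single, then $T_x=T_{x_0}$ on $Q'$. Otherwise, let $w$ be his partner. Her payoff $s(\beta_w,x)$ is the only coordinate of $L$ that depends on $x$ or $\beta_w$ in this neighborhood. Choose $\beta^-,\beta^+$ in her factor of $Q'$, and a number $c$, with
$$s(\beta^-,x_0)<c<s(\beta^+,x_0).$$
These inequalities persist for $x$ near $x_0$. By the intermediate value theorem, varying $\beta_w$ alone produces the payoff $c$ at both inputs. Hence $T_x(Q',z)$ meets $T_{x_0}(Q',z)$. ∎

The ideal-point score $s(\beta,u)=1-\|\beta-u\|_2^2$ is one example. The verification required no derivative or density estimate.

## 7. Conclusion

For tame processes, the regularity of derived learning tasks is governed by which cubes of noise values have overlapping images. Overlap regularity characterizes continuity for all targets and noise densities. The separation radius gives the optimal modulus over noise of bounded variation.

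Two questions remain. First, our constant comes from definable choice and is not explicit. It would be useful to bound it in terms of the size of a program computing $T$. Second, the Lipschitz criterion gives differentiability almost everywhere on Euclidean domains, but we do not have a criterion for differentiability at every input.

## Appendix A. Proof of Lemma 4

Clearly (a) implies (b) and (d). Write $u_x=f\circ T_x$.

**(b) ⇒ (c).** By linearity, (b) gives $\int u_xw\,d\gamma\to\int u_{x_0}w\,d\gamma$ for every bounded measurable $w$. Applied to $f^2$, it also gives $\int u_x^2\,d\gamma\to\int u_{x_0}^2\,d\gamma$. Taking $w=u_{x_0}$ and expanding the square, we obtain $\int(u_x-u_{x_0})^2\,d\gamma\to0$.

**(c) ⇒ (a).** Let $x_j\to x_0$ and let $(\nu_x)$ be admissible. Then
$$|h_f(x_j)-h_f(x_0)|\le\int|u_{x_j}-u_{x_0}|\,d\nu_{x_j}+\Big|\int u_{x_0}\,d(\nu_{x_j}-\nu_{x_0})\Big|.$$
The first term tends to zero by (c) and the Vitali–Hahn–Saks theorem. The second tends to zero by admissibility, since $u_{x_0}$ is a uniform limit of simple functions.

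**(d) ⇒ (c).** Put $P_x=\gamma\circ T_x^{-1}$. Given $\epsilon>0$, choose a bounded continuous $g$ with $\int|f-g|\,dP_{x_0}<\epsilon$. Then
$$\int|u_x-u_{x_0}|\,d\gamma\le\int|f-g|\,dP_x+\int|g\circ T_x-g\circ T_{x_0}|\,d\gamma+\epsilon.$$
The first term is eventually below $\epsilon$, by (d) applied to $|f-g|$. The second tends to zero by convergence in probability.

**The two regularity conditions.** Discrete regularity gives (c) immediately.

Under continuous regularity, $P_x\to P_{x_0}$ weakly and $P_x\le D\lambda$ for a constant $D$. If $S$ is a bounded Borel set, approximating $\mathbf 1_S$ in $L^1(\lambda)$ by continuous functions of compact support gives $P_x(S)\to P_{x_0}(S)$. For a general Borel set $S$, exhaustion by bounded subsets gives $\liminf P_x(S)\ge P_{x_0}(S)$. The same holds for its complement, so $P_x(S)\to P_{x_0}(S)$. Uniform approximation by simple functions gives (d). ∎

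## Appendix B. Proof of Lemma 9

On almost every line $\ell$ parallel to the coordinate vector $e_i$, the function $q$ is integrable. On such a line its infimum is zero, so $\sup_\ell q\le\int_\ell|\partial_iq|$. By Fubini's theorem, for measurable $w\ge0$,
$$\int_\ell w\le b\ \text{ for all lines }\ell\parallel e_i\quad\Longrightarrow\quad\int wq\le b\,\|\partial_iq\|_1.\tag{6}$$

We shrink and enlarge $A$ one coordinate at a time. Put $A_0=B_0=A$ and
$$A_i=\{r:\ r+(-a,a)e_i\subset A_{i-1}\},\qquad B_i=B_{i-1}+[-a,a]e_i.$$
Then $A_k$ is the set of centers of cubes of radius $a$ contained in $A$, so it is empty. Also $B_k=A+[-a,a]^k$. Therefore
$$A+[-a,a]^k=\bigcup_{i=1}^k\big[(A_{i-1}\setminus A_i)\cup(B_i\setminus B_{i-1})\big].$$

As $A$ and $a$ vary, the sets $A_i$ and $B_i$ are uniformly definable. By Theorem 1(1), each meets every line in at most $N$ components, where $N$ depends only on the family.

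Consider a line parallel to $e_i$. Passing from $A_{i-1}$ to $A_i$ removes length at most $2a$ from each component. Passing from $B_{i-1}$ to $B_i$ adds length at most $2a$ to each component. So the $i$th set in the union meets the line in length at most $4Na$. Applying (6) and summing over $i$ proves the lemma with $C=4N$. ∎

## Appendix C. Proof of Lemma 10

Write $\phi=\mathrm{id}+g$, so that $|g|\le a$. Let $O$ be the set of points near which $g$ is $C^1$. It is open and uniformly definable, and its complement is null by Theorem 1(2). Define
$$J=\sum_{i,j}|\partial_ig_j|\ \text{ on }O,\qquad J=0\ \text{ elsewhere}.$$
All constants below depend only on the family.

**Step 1: the derivative is small on average.** By Theorem 1(1), there is $N\ge1$ such that each set $\{r\in O:\pm\partial_ig_j(r)>0\}$ meets every line $\ell\parallel e_i$ in at most $N$ intervals. On each interval, $g_j$ is monotone with values in $[-a,a]$. Hence
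$$\int_{\ell\cap O}|\partial_ig_j|\le4Na.$$
By (6) and Fubini's theorem, for every cube $Q$ of radius $b$,
$$\int Jq\le4kNa\,I(q),\qquad\int_QJ\le4k^2Na\,(2b)^{k-1}.\tag{7}$$

**Step 2: removing a thin set.** Let
$$A=\mathbb R^k\setminus\{r\in O:J(r)<\tfrac12\}.$$
These sets are closed and uniformly definable. If $A$ contains a cube of radius $b$, then $J\ge\frac12$ almost everywhere on that cube, and (7) forces $b\le4k^2Na$.

Now fix $b=5k^2Na$, and let $H$ be the open set $\mathbb R^k\setminus(A+[-b,b]^k)$. Lemma 9 gives
$$\int_{\mathbb R^k\setminus H}q\le C_1a\,I(q).\tag{8}$$

**Step 3: injectivity on the remaining set.** For $t\in[0,1]$, put $\phi_t=\mathrm{id}+tg$. Suppose that $r,r'\in H$ and $\phi_t(r)=\phi_t(r')$. Then $|r-r'|\le2a\le b$, so the segment between them avoids $A$. Along this segment the operator norm of $Dg$ is at most $J<\frac12$. Thus
$$|r-r'|\le|g(r)-g(r')|\le\tfrac12|r-r'|,$$
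and $r=r'$.

On $H$, the eigenvalues of $Dg$ have modulus at most $J<\frac12$. Consequently
$$2^{-k}\le\det D\phi_t\le2^k,\qquad|\det D\phi-1|\le(1+J)^k-1\le2^kJ.\tag{9}$$
Each $\phi_t$ is therefore a $C^1$ diffeomorphism from $H$ onto its image.

**Step 4: change of variables.** By the fundamental theorem of calculus and (9),
$$\int_H|q(\phi(r))-q(r)|\,dr\le a\int_0^1\!\!\int_H\sum_i|\partial_iq(\phi_t(r))|\,dr\,dt\le2^ka\,I(q).$$
Let $\tilde q$ be the density of the pushforward of $q\mathbf 1_H$ under $\phi$. It vanishes outside $\phi(H)$ and satisfies $\tilde q(\phi(r))\det D\phi(r)=q(r)$ on $H$. Using (7) and (9),
$$\begin{aligned}
e:=\int_{\phi(H)}|\tilde q-q|&=\int_H\big|q(r)-q(\phi(r))\det D\phi(r)\big|\,dr\\
&\le2^k\int Jq+2^k\int_H|q(\phi(r))-q(r)|\,dr\ \le\ C_2a\,I(q).
\end{aligned}$$

The measures $q\circ\phi^{-1}$ and $q$ both have mass $\int q$. Both dominate $\min(\tilde q,q)$, whose mass is at least $\int_Hq-e$. Together with (8), this gives
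$$\|q\circ\phi^{-1}-q\|\le2\Big(\int_{\mathbb R^k\setminus H}q+e\Big)\le2(C_1+C_2)\,a\,I(q).\qquad ∎$$

## Appendix D. Proof of Corollary 15

Let $O\subset K\times U$ be the set of points near which $T$ is $C^1$ and both ranks in (5) are constant. It is open and definable. It has full measure, by Theorem 1(2) applied first to $T$ and then to the integer-valued rank functions.

The set of $x\in K$ whose fiber $O_x$ is not dense in $U$ is definable, and it is null by Fubini's theorem. Its closure is therefore null. Let $K_0$ be the complement of that closure in $K$. By Theorem 13A, it suffices to examine overlap regularity.

**Suppose (5) holds.** The ranks then agree throughout $O$. Fix $x_0\in K_0$ and a cube $Q\Subset U$, and choose $r_0\in Q\cap O_{x_0}$. Let $j$ be the common rank at $(x_0,r_0)$.

By the constant rank theorem, $T$ maps a neighborhood of $(x_0,r_0)$ into a $j$-dimensional $C^1$ submanifold. The derivative $D_rT(x_0,r_0)$ is onto its tangent space. The implicit function theorem therefore gives points $r(x)\to r_0$ with $T(x,r(x))=T(x_0,r_0)$. Hence $T_x(Q)$ meets $T_{x_0}(Q)$ for all $x$ near $x_0$.

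**Suppose (5) fails.** The ranks then differ on a nonempty open subset of $O$. Let $(x_0,r_0)$ be any point of this subset. Choose $v\in\mathbb R^n$ such that $D_xT(x_0,r_0)v$ lies outside the range of $D_rT(x_0,r_0)$.

By the constant rank theorem, $T_{x_0}$ maps a neighborhood of $r_0$ into a $C^1$ submanifold whose tangent space at $T(x_0,r_0)$ is this range. So there is a real $C^1$ function $\psi$, defined near $T(x_0,r_0)$, such that $\psi\circ T_{x_0}=0$ near $r_0$ and
$$\frac{\partial}{\partial t}\,\psi\big(T(x_0+tv,r)\big)>0\quad\text{at }(t,r)=(0,r_0).$$
By continuity, this inequality holds for small $t$ and all $r$ in a small cube $Q\Subset U$ around $r_0$. For small $t>0$, the function $\psi$ is then positive on $T_{x_0+tv}(Q)$ and zero on $T_{x_0}(Q)$.

Thus overlap regularity fails at $x_0$. These points $x_0$ form the projection of a nonempty open set, which is open. ∎
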